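\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}_k}
\newcommand{\V}{\mathcal{V}_k}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mat}{\mathbb{C}^{m\times m}}
\newcommand{\Cz}{\mathcal{C}_0(\mathcal{X},\mathcal{A})}
\newcommand{\Cs}{\mathcal{C}_0(\mathcal{X},\mathbb{C})}
\newcommand{\D}{\mathcal{D}(\mathcal{X},\mathcal{A})}
\newcommand{\Ds}{\mathcal{D}(\mathcal{X},\mathbb{C})}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{A Short Proof of the Injectivity--Universality Theorem\\ for Kernel Mean Embeddings in Hilbert Modules}
\author{Claude}
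\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel mean embedding (KME) represents a measure by a function built from a kernel. Hashimoto et al.\ extended it to measures with values in a von Neumann algebra, using reproducing kernel Hilbert modules (RKHMs). They showed that universality of the RKHM implies injectivity of the KME, and that the converse holds for matrix algebras. We prove each implication in one paragraph, under the original hypotheses, from the scalar Hahn--Banach and Riesz--Markov theorems. A single trace computation replaces the duality and extension theory of Banach modules in the original proof. We also show that the converse holds for a von Neumann algebra exactly when it is finite dimensional, which answers a question of those authors. Finally, we verify that the KME takes values in the RKHM even when the module is not self-dual.
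\end{abstract}

\section{Introduction}
Kernel mean embedding (KME) turns a measure into a vector of a reproducing kernel Hilbert space (RKHS). Two properties of the kernel govern its use. Injectivity says that the vector determines the measure, and universality says that the RKHS approximates every continuous function vanishing at infinity. For scalar kernels and finite signed measures, the two are equivalent~\cite{sri}.

Hashimoto, Ishikawa, Ikeda, Komura, and Kawahara~\cite{source} replaced the scalars by a von Neumann algebra $\A$ and the RKHS by a reproducing kernel Hilbert module (RKHM). Their central theoretical result, which we call the main theorem, states that the equivalence persists for $\A=\mat$ and that universality implies injectivity for every $\A$~\cite[Theorems 4.5 and 4.6]{source}. It appears again in~\cite[Proposition 5.15 and Theorem 5.16]{journal}. Both papers leave the equivalence open for infinite dimensional $\A$.

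The derivation in~\cite[Appendix D]{source}, however, takes six auxiliary results, because it works with the duality of $\A$-valued module maps. It computes the module duals of a Bochner space and of a space of continuous functions. It extends module maps by Helemskii's theorem on Connes injective algebras~\cite{helemskii}, and it constructs a separating map on a quotient module. It also uses a reproducing formula for the KME, obtained from a Riesz representation theorem for Hilbert modules.

In this paper, we remove all of these steps. If the RKHM is not dense, an ordinary complex-valued functional annihilates it. We write this functional as the trace of an integral against a matrix-valued measure. Evaluating it at one suitable function then gives $\tr(c^*c)=0$, where $c$ is any given value of the KME of that measure.

The strategy of testing an annihilating measure on kernel sections is not ours. It underlies the scalar results~\cite{micchelli,sri} and their versions for vector-valued RKHSs~\cite{caponnetto,carmeli,guella}. The closest argument is that of Caponnetto et al.~\cite[Theorem 11]{caponnetto}, adapted to functions vanishing at infinity by Guella~\cite[Section 3.1]{guella}. Our contribution is to show that this strategy proves the theorem on modules directly.

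Section~\ref{sec:bg} fixes the setting and Section~\ref{sec:kme} introduces the KME. Section~\ref{sec:main} states the main theorem, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes. The new proof is in Appendix~\ref{ap:main}. Appendix~\ref{ap:proofs} proves the supplementary results, none of which is used in Appendix~\ref{ap:main}.

\section{Background}\label{sec:bg}
We recall Hilbert modules in Subsection~\ref{sec:mod}, RKHMs in Subsection~\ref{sec:rkhm}, and measures in Subsection~\ref{sec:meas}. The setting is that of~\cite{source}.

\subsection{Von Neumann algebras and Hilbert modules}\label{sec:mod}
Throughout, $\A$ is a von Neumann algebra on a Hilbert space $\mathcal{H}$, with unit $1_\A$. A \emph{Hilbert $\A$-module} is a right $\A$-module with an $\A$-valued inner product, $\A$-linear in the second variable, that is complete for $\|u\|=\|\ip{u,u}\|^{1/2}$. We have $\|uc\|\le\|u\|\|c\|$ for $c\in\A$, and $\|\ip{u,v}\|\le\|u\|\|v\|$~\cite[Chapter 1]{lance}. In particular,
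\begin{equation}\label{eq:norm}
\|u\|=\sup_{\|v\|\le1}\|\ip{u,v}\|.
\end{equation}

\subsection{RKHMs and universality}\label{sec:rkhm}
Let $\X$ be a nonempty locally compact Hausdorff space. We write $\Cz$ for the norm-continuous functions $\X\to\A$ vanishing at infinity, with the sup norm $\|\cdot\|_\infty$. Let $k:\X\times\X\to\A$ be a \emph{$c_0$-kernel}. This means that $k(x,y)=k(y,x)^*$, that all finite sums $\sum_{i,j}c_i^*k(x_i,x_j)c_j$ with $c_i\in\A$ are positive semi-definite, and that
\[
\phi(y):=k(\cdot,y)\in\Cz\quad(y\in\X),\qquad C:=\sup_{x\in\X}\|k(x,x)\|^{1/2}<\infty .
\]
Let $\V$ be the linear span of the functions $\phi(y)c$ with $y\in\X$ and $c\in\A$. The \emph{RKHM} $\M$ is the norm completion of $\V$ for the inner product $\ip{\phi(x)c,\phi(y)d}=c^*k(x,y)d$. Its elements are identified with functions by $u(x)=\ip{\phi(x),u}$.

We call $\M$ \emph{universal} if it is dense in $\Cz$. Since $\|u\|_\infty\le C\|u\|$, the module $\M$ lies between $\V$ and the closure of $\V$ in $\Cz$. Thus $\M$ is universal if and only if $\V$ is dense in $\Cz$.

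\subsection{Measures and integrals}\label{sec:meas}
Let $\D$ be the space of norm-countably additive $\A$-valued Borel measures $\mu$ that are finite and regular.\footnote{We use the usual Borel sets, whereas~\cite{source} uses the $\sigma$-algebra generated by the compact sets. A finite regular measure is carried by a $\sigma$-compact set, on which the two $\sigma$-algebras agree, so the choice does not matter.} \emph{Finite} means that the total variation $|\mu|(E):=\sup\sum_i\|\mu(E_i)\|$, taken over finite Borel partitions of $E$, is a finite measure. \emph{Regular} means that for each Borel set $E$ and each $\epsilon>0$ there are a compact $K\subseteq E$ and an open $G\supseteq E$ with $\|\mu(F)\|\le\epsilon$ for all Borel $F\subseteq G\setminus K$. We put $\mu^*(E):=\mu(E)^*$.

For a step function $u=\sum_ic_i\chi_{E_i}$, set $\int u\,d\mu=\sum_ic_i\mu(E_i)$ and $\int d\mu\,u=\sum_i\mu(E_i)c_i$. Both have norm at most $\int\|u(x)\|\,d|\mu|(x)$. They therefore extend, with the same bound, to uniform limits of step functions. These include the functions in $\Cz$, whose ranges are totally bounded.

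The proof of the main theorem quotes two textbook facts~\cite[Theorems 5.8 and 7.17]{folland}.
\begin{description}
\item[Hahn--Banach theorem.] If a linear subspace of a complex normed space is not dense, then some nonzero bounded linear functional vanishes on it.
\item[Riesz--Markov theorem.] Each bounded linear functional on $\Cs$ has the form $f\mapsto\int f\,d\sigma$ for exactly one $\sigma\in\Ds$.
\end{description}

\section{Kernel mean embedding in an RKHM}\label{sec:kme}
This section defines the KME pointwise and records the identity on which our proof rests.

\begin{defin}[KME~\cite{source}]
The \emph{kernel mean embedding} of $\mu\in\D$ is the function
\[
\Phi(\mu)(y):=\int_{x\in\X}k(y,x)\,d\mu(x)\qquad(y\in\X).
\]
\end{defin}

The map $\Phi$ is linear, so it is injective if and only if $\Phi(\mu)=0$ forces $\mu=0$. Define a bounded linear map $L_\mu:\Cz\to\A$ by $L_\mu u:=\int d\mu^*\,u$. Taking adjoints in the definition of $\Phi$ and using $k(y,x)^*=k(x,y)$, we get
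\begin{equation}\label{eq:key}
L_\mu(\phi(y)c)=\Phi(\mu)(y)^*\,c\qquad(y\in\X,\ c\in\A).
\end{equation}

Elements of $\M$ are determined by their values, so injectivity can be decided without knowing that $\Phi(\mu)$ lies in $\M$. For completeness, we also prove that it does.

\begin{thm}[Well-definedness; {\cite[Theorem 3.2]{source}}]\label{thm:wd}
For every $\mu\in\D$, the function $\Phi(\mu)$ belongs to $\M$, and $\ip{\Phi(\mu),v}=L_\mu v$ for all $v\in\M$.
\end{thm}

The proof in~\cite{source} takes $\M$ to be \emph{self-dual}, meaning that every bounded $\A$-linear map $\M\to\A$ has the form $\ip{w,\cdot}$. Von Neumann modules have this property~\cite{skeide}, but a norm completion need not. For example, let $\X=\{x\}$, $\A=\ell^\infty$, and $k(x,x)=a:=(2^{-n})_n$. Then $\phi(x)c\mapsto a^{1/2}c$ identifies $\M$ with the null sequences, and no null sequence represents their inclusion into $\ell^\infty$. Our proof in Appendix~\ref{ap:proofs} does not require self-duality.

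\section{Injectivity and universality}\label{sec:main}
We now state the main theorem and compare our proof with the earlier arguments. Part (a) is Theorem 4.6 of~\cite{source}. Part (b) with $\A=\mat$ is Theorem 4.5 there.

\begin{thm}\label{thm:main}
Let $\X$ be a locally compact Hausdorff space, $\A$ a von Neumann algebra, and $k$ an $\A$-valued $c_0$-kernel on $\X$.
\begin{enumerate}
\item[(a)] If $\M$ is universal, then $\Phi$ is injective on $\D$.
\item[(b)] If $\A=\mat$, or more generally if $\A$ is finite dimensional, then $\Phi$ is injective on $\D$ if and only if $\M$ is universal.
\end{enumerate}
\end{thm}

By Eq.~\eqref{eq:key}, $\Phi(\mu)=0$ says exactly that $L_\mu$ vanishes on $\V$, and (a) follows by continuity. For (b), one must produce such a $\mu\ne0$ when $\V$ is not dense. This is where~\cite{source} uses the extension theorem for module maps. We only arrange that the scalar functional $\tr L_\mu$ vanishes on $\V$. That is enough, because we may choose $c=\Phi(\mu)(y)$ in Eq.~\eqref{eq:key}. Appendix~\ref{ap:main} gives the complete argument.

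The matrix case could also be deduced, column by column, from the criterion for vector-valued RKHSs in~\cite[Section 3.1]{guella}. That route rests on the same duality as ours, so the saving over it is smaller than the saving over~\cite{source}. It quotes the Dinculeanu--Singer representation theorem for Hilbert-space-valued measures, and it needs a translation between RKHMs and vector-valued RKHSs. We use neither.

\section{Specific examples}\label{sec:ex}
Subsection~\ref{sec:inf} shows that finite dimensionality is needed in Theorem~\ref{thm:main}(b). Subsection~\ref{sec:shift} concerns the use of the theorem for translation invariant kernels.

\subsection{Infinite dimensional algebras}\label{sec:inf}
In a vector-valued RKHS, a universal scalar kernel multiplied by an injective positive operator remains universal~\cite[Example 14]{carmeli}. In an RKHM, kernels of the same form separate injectivity from universality.

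\begin{prop}\label{prop:inf}
Let $\A$ be infinite dimensional. Let $\tilde k$ be a complex-valued $c_0$-kernel whose KME is injective on $\Ds$, such as $\tilde k=1$ on a one-point space or the Gaussian kernel on $\mathbb{R}^d$. Then there is a positive $a\in\A$ such that, for $k=\tilde ka$, the map $\Phi$ is injective and $\M$ is not universal.
\end{prop}

Hence the equivalence holds for all $\A$-valued $c_0$-kernels exactly when $\dim\A<\infty$. This answers the question as posed in~\cite[Section 4.2]{source}. We make no claim about the variant in which $\M$ is additionally assumed to be self-dual.

\subsection{A translation invariant kernel}\label{sec:shift}
In~\cite{source}, the main theorem is combined with a separate criterion for injectivity~\cite[Theorem 4.1]{source}. The criterion concerns kernels $k(x,y)=\int e^{-\sqrt{-1}(y-x)^T\omega}d\lambda(\omega)$ and asks that the matrix $\lambda(U)$ be positive definite for every nonempty open $U$. A kernel taken, up to scaling, from~\cite[Example 3.6]{guella} shows that this hypothesis is too weak. Theorem~\ref{thm:main} above does not depend on that criterion.

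\begin{example}
Let $\X=\mathbb{R}$ and $[k(x,y)]_{i,j}=e^{-(y+j-x-i)^2/2}$ for $i,j\in\{1,2\}$. Then $d\lambda=zz^*d\gamma$, where $\gamma$ is the standard Gaussian measure and $z(\omega)=(1,e^{\sqrt{-1}\omega})^T$. For $0\ne h\in\CC^2$, the function $z^*h$ has only isolated zeros. Thus $h^*\lambda(U)h=\int_U|z^*h|^2d\gamma>0$ for every nonempty open $U$. However, the first column of $k(x,1)$ equals the second column of $k(x,0)$. So $\Phi(\delta_1e_{11}-\delta_0e_{21})=0$, where $\delta_x$ is the Dirac measure and the $e_{ij}$ are the matrix units.
\end{example}

\section{Conclusions}\label{sec:concl}
We derived the connection between injectivity and universality for RKHMs from Eq.~\eqref{eq:key} and scalar duality. The proof needs no countability assumption on $\X$ and no joint continuity of $k$. It gives the equivalence for all finite dimensional von Neumann algebras, and these are the only ones for which the equivalence holds for every $c_0$-kernel.

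\appendix
\section*{Appendix}
Section~\ref{ap:main} proves the main theorem. Section~\ref{ap:proofs} proves Theorem~\ref{thm:wd} and Proposition~\ref{prop:inf}.

\section{Derivation of Theorem~\ref{thm:main}}\label{ap:main}

\begin{proof}[Proof of (a)]
Suppose that $\V$ is dense in $\Cz$ and $\Phi(\mu)=0$. By Eq.~\eqref{eq:key}, the bounded map $L_\mu$ vanishes on $\V$, so $L_\mu=0$. For $h,h'\in\mathcal{H}$, the measure $\sigma(E):=\ip{h,\mu(E)^*h'}_{\mathcal{H}}$ belongs to $\Ds$ and satisfies
\[
\int f\,d\sigma=\ip{h,L_\mu(f1_\A)h'}_{\mathcal{H}}=0\qquad(f\in\Cs).
\]
Uniqueness in the Riesz--Markov theorem gives $\sigma=0$. As $h$ and $h'$ are arbitrary, $\mu=0$.
\end{proof}

\begin{proof}[Proof of (b)]
By (a), it remains to show that $\Phi$ is not injective when $\V$ is not dense. In that case, the Hahn--Banach theorem gives a bounded linear functional $\ell\ne0$ on $\Cz$ that vanishes on $\V$. Regard $\A$ as a $*$-algebra of matrices, and take a basis $e_1,\dots,e_n$ that is orthonormal for $\tr(c^*d)$; for $\A=\mat$, take the matrix units. By the Riesz--Markov theorem, there are $\mu_j\in\Ds$ with $\ell(fe_j)=\int f\,d\overline{\mu_j}$ for all $f\in\Cs$. Put $\mu:=\sum_j\mu_je_j\in\D$. For every $u=\sum_jf_je_j\in\Cz$,
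\[
\tr L_\mu u=\sum_{i,j}\tr(e_i^*e_j)\int f_j\,d\overline{\mu_i}=\ell(u),
\]
so $\mu\ne0$. Now fix $y\in\X$ and take $c=\Phi(\mu)(y)$ in Eq.~\eqref{eq:key}. Since $\phi(y)c\in\V$,
\[
\tr(c^*c)=\tr L_\mu(\phi(y)c)=\ell(\phi(y)c)=0 .
\]
Thus $c=0$. As $y$ is arbitrary, $\Phi(\mu)=0$.
\end{proof}

\section{Proofs of the supplementary results}\label{ap:proofs}

\subsection*{Proof of Theorem~\ref{thm:wd}}
It suffices to find $w\in\M$ with $\ip{w,v}=L_\mu v$ for all $v\in\M$. Indeed, Eq.~\eqref{eq:key} then gives $w(y)=\ip{w,\phi(y)}^*=\Phi(\mu)(y)$.

If $\A$ is finite dimensional, then $\tr\ip{\cdot,\cdot}$ makes $\M$ a Hilbert space with an equivalent norm. So there is $w$ with $\tr\ip{w,v}=\tr L_\mu v$ for all $v$. Replacing $v$ by $vc$, with $c\in\A$ arbitrary, gives $\ip{w,v}=L_\mu v$.

For general $\A$, we approximate $\phi$ by countably valued functions. Put
\[
B(u,r):=\{x\in\X\mid\|\phi(x)-u\|\le r\}\qquad(u\in\M,\ r>0).
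\]
The next lemma is a Hilbert module form of the classical strong measurability of weakly continuous maps (see~\cite{phillips,johnson}). We prove it directly, with the convex step familiar from greedy approximation~\cite{jones}. We use Fubini's theorem for Radon measures in the following form~\cite[Section 7.4]{folland}. If $\nu$ is a finite positive Radon measure on $\X$ and $Z\subseteq\X\times\X$ is closed, then the functions $x\mapsto\nu\{y\mid(x,y)\in Z\}$ and $y\mapsto\nu\{x\mid(x,y)\in Z\}$ are Borel and have the same $\nu$-integral.

\begin{lemma}\label{lem:ball}
The sets $B(u,r)$ are closed. If $\nu\neq0$ is a finite positive Radon measure on $\X$ and $r>0$, then $\nu(B(u,r))>0$ for some $u\in\M$.
\end{lemma}

\begin{proof}
For $u\in\M$ and $0\le t<1$, Eq.~\eqref{eq:norm} shows that
\[
F(x,y):=\|\phi(x)-(1-t)u-t\phi(y)\|=\sup_{\|v\|\le1}\|v(x)-(1-t)\ip{u,v}-tv(y)\|
\]
is a supremum of continuous functions on $\X\times\X$. Its sublevel sets are therefore closed. The case $t=0$ gives the first claim.

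Call $r>0$ \emph{admissible} if $\nu(B(u,r))>0$ for some $u$. Every $r>C$ is admissible, with $u=0$. We must show that the infimum $r_0$ of the admissible numbers is zero.

Take an admissible $r$, a corresponding $u$, and $0<t<1$. Define $s>0$ and a closed set $Z$ by
\[
s^2:=(1-t)^2r^2+(4C^2+1)t^2,\qquad Z:=\{(x,y)\mid F(x,y)\le s\}.
\]
Fix $x\in B(u,r)$, and put $p:=\phi(x)-u$ and $q:=\phi(x)-\phi(y)$. Then $\|p\|\le r$, $\|q\|\le2C$, and $\ip{q,p}=p(x)-p(y)$. Expanding the inner product gives
\[
F(x,y)^2=\|(1-t)p+tq\|^2\le(1-t)^2r^2+4C^2t^2+2\|p(x)-p(y)\| .
\]
The function $p$ is continuous, so $\{y\mid(x,y)\in Z\}$ is a neighborhood of $x$. This neighborhood has positive measure whenever $x$ lies in the support of $\nu$, hence for almost every $x\in B(u,r)$.

By Fubini's theorem, there is $y$ for which
\[
\{x\mid(x,y)\in Z\}=B\big((1-t)u+t\phi(y),\,s\big)
\]
has positive measure. So $s$ is admissible. Letting $r$ tend to $r_0$ gives $r_0^2\le(1-t)^2r_0^2+(4C^2+1)t^2$, that is, $(2-t)r_0^2\le(4C^2+1)t$. Letting $t\to0$ gives $r_0=0$.
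\end{proof}

Let $\nu:=|\mu|$. To see that $\nu$ is Radon, take a finite partition that nearly attains $\nu(E)$, and use the regularity of $\mu$ to replace each piece by a compact subset with nearly the same $\mu$-value. This proves inner regularity, and outer regularity follows by taking complements.

Fix $\epsilon>0$. The countable unions of sets $B(u,\epsilon)$ form a family closed under countable unions, so some member $N$ has maximal $\nu$-measure. Then $\nu(\X\setminus N)=0$. Otherwise, Lemma~\ref{lem:ball} applied to the Radon measure $E\mapsto\nu(E\setminus N)$ would give a union of larger measure. Split $N$ into countably many disjoint nonempty Borel sets $E_j\subseteq B(u_j,\epsilon)$. Since $\|u_j\|\le C+\epsilon$, the series
\[
w_\epsilon:=\sum_ju_j\,\mu(E_j)
\]
converges absolutely in $\M$. For $v\in\M$ and $x\in E_j$, we have $\|v(x)-\ip{u_j,v}\|\le\epsilon\|v\|$. Hence
\[
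\|L_\mu v-\ip{w_\epsilon,v}\|
=\bigg\|\sum_j\int_{x\in E_j}d\mu^*(x)\big(v(x)-\ip{u_j,v}\big)\bigg\|
\le\epsilon\,\nu(\X)\|v\| .
\]
By Eq.~\eqref{eq:norm}, $\|w_\epsilon-w_\delta\|\le(\epsilon+\delta)\nu(\X)$. So $w_\epsilon$ converges as $\epsilon\to0$ to some $w\in\M$, and $\ip{w,v}=L_\mu v$ for all $v\in\M$. \qed

\subsection*{Proof of Proposition~\ref{prop:inf}}
The algebra $\A$ contains an infinite sequence $p_1,p_2,\dots$ of nonzero mutually orthogonal projections. Otherwise, every nonzero projection would dominate a minimal one, and $1_\A$ would be a finite sum of orthogonal minimal projections $q_i$. Each $q_i\A q_j$ has dimension at most one, so $\A$ would be finite dimensional.

Enlarging $p_1$, we may assume $\sum_np_n=1_\A$ in the strong operator topology. Then $a:=\sum_n2^{-n}p_n$ is positive and injective, and $k=\tilde ka$ is a $c_0$-kernel.

Suppose $\Phi(\mu)=0$. Since $a$ is injective, $\int\tilde k(y,x)\,d\mu(x)=0$ for all $y$. For $h,h'\in\mathcal{H}$, the scalar measure $E\mapsto\ip{h,\mu(E)h'}_{\mathcal{H}}$ therefore has zero KME with respect to $\tilde k$, so it is zero. Thus $\mu=0$, and $\Phi$ is injective.

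Finally, fix $x\in\X$ and $f\in\Cs$ with $f(x)=1$. Every $u\in\V$ satisfies $u(x)=ac$ for some $c\in\A$. For all $n$,
\[
\|f1_\A-u\|_\infty\ge\|p_n(1_\A-ac)\|=\|p_n-2^{-n}p_nc\|\ge1-2^{-n}\|c\| .
\]
So $f1_\A$ has distance at least $1$ from $\V$, and $\M$ is not universal. \qed

\end{document}
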